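# Declining Aspiration Levels in the Secretary Problem with a Hazard Rate Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the secretary problem with cardinal payoffs, $n$ values are drawn independently from an unknown distribution, and one of them must be accepted on arrival so as to maximize its expectation. An aspiration strategy rejects an initial sample and then waits for a value above the sample maximum. Mahdian, McAfee and Pennock showed that under a monotone hazard rate the best such strategy needs a sample of at most about $n/\ln n$, and that this is tight. We let the aspiration level decline, along a schedule that is fixed when the sample ends. For every $\alpha>e^{-e}\approx0.066$ and large $n$, one such strategy with a sample of size $n^\alpha$ earns strictly more than every aspiration strategy, on every distribution with monotone hazard rate. For $\alpha<e^{-e}$, no schedule does. We also determine, up to $o(1/\ln n)$, the best worst-case ratio to the expected maximum that a schedule can achieve on these distributions, for every sample size $o(n)$.

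## 1 Introduction

The best known solution of the secretary problem [6] rejects the first $n/e$ candidates, takes the best of them as an *aspiration level*, and hires the next candidate who reaches that level. If the values are independent draws from an arbitrary unknown distribution, no rule guarantees asymptotically more than the fraction $1/e$ of the expected maximum that this one earns [5]. For particular distributions, a shorter sample gives a higher expected value. The best length is about $\sqrt n$ for the uniform distribution [2], and other examples appear in [3, 12]. Mahdian, McAfee and Pennock [10] proved that it is at most about $n/\ln n$ whenever the hazard rate is non-decreasing, with equality for the exponential distribution.

A sample of size $n/\ln n$ is still nearly linear. We show that this length is the price of keeping the level constant. We retain the two phases of an aspiration strategy, so all learning takes place in the initial sample and the levels are then fixed for good. The levels may, however, differ between periods. We call the result a *schedule strategy*. For distributions with monotone hazard rate and large $n$, we prove the following.

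- A sample of size $n^\alpha$ with $\alpha>e^{-e}$ suffices to beat every aspiration strategy on every distribution, even when the competitor's sample size is tuned to the distribution. The exponent $e^{-e}$ is optimal among schedule strategies (Theorem 1).
- For every sample size $k=o(n)$, we find the best worst-case ratio of a schedule strategy to the expected maximum, up to $o(1/\ln n)$ (Theorem 2). To beat only the worst-case ratio of aspiration strategies, the critical sample size is $n^{(c^*+o(1))/\ln\ln n}$, where $c^*\approx0.043$ (Corollary 1).
- A strategy that uses a constant level needs a sample of size $\Omega(n/\ln n)$ to match that ratio, however the level is computed (Proposition 1).

These results concern the number of candidates spent on learning, and not the time until someone is hired. The impossibility results do not cover rules that keep revising their levels.

Declining thresholds are classical when the distribution is known [7]. For a known distribution with monotone hazard rate, Braun, Buttkus and Kesselheim [4] show that the optimal worst-case ratio is $1-\Theta(1/\ln n)$. The idea of descending through geometrically spaced levels when the distribution is unknown is due to Babaioff, Blumrosen, Dughmi and Singer [1], who obtain a constant fraction of the optimal revenue in a pricing problem. Goldenshluger and Zeevi [8] give a rank-based rule that is asymptotically optimal on broad nonparametric classes, with relative loss $O(\ln\ln\ln n/\ln n)$ on the exponential distribution. Their rule goes on learning until it stops. Russo, Zeevi and Zhang [11] and Kim, Grebennikova and Perchet [9] show that short samples suffice for strategies that explore and then commit, when the distribution is known up to one parameter. We make no parametric assumption.

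## 2 The Model

The values $X_1,\dots,X_n$ are independent draws from a distribution $F$ on $[0,\infty)$ with density $f$. Write $S=1-F$. We say that $F$ is *MHR* if $f/S$ is non-decreasing on $\{S>0\}$. The support need not be bounded. A strategy knows $n$ but not $F$.

A *schedule strategy with sample size $k$* rejects the first $k$ candidates. It then chooses levels $\theta_{k+1},\dots,\theta_{n-1}\ge0$ as a possibly random function of their values, and sets $\theta_n=0$. It hires at the first time $\tau>k$ with $X_\tau\ge\theta_\tau$. As in the theorem of [10], its payoff is $V(F)=\mathbb E X_\tau$. Its *guarantee* is the infimum of $V(F)/\mathrm{OPT}(F)$ over MHR distributions, where $\mathrm{OPT}=\mathbb E\max_tX_t$. An *aspiration strategy* is the special case in which every level but the last equals the sample maximum. We write $\pi_i(F)$ for its payoff with sample size $i$, where $1\le i\le n-1$.

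Throughout, $L=\ln n$, $D=\ln(n/k)$, $H_i=\sum_{t\le i}1/t$, and $\gamma$ is Euler's constant.

We can write $X_t=g(Z_t)$, where the $Z_t$ are standard exponential and $g(s)=F^{-1}(1-e^{-s})$. The hazard rate condition makes $g$ concave. It is also non-negative and strictly increasing, so $g(s)/s$ is non-increasing. Let $M_i=\max_{t\le i}Z_t$, which has mean $H_i$, and let $Z$ be an independent standard exponential. Jensen's inequality gives $\mu:=\mathbb EX_1\le g(1)$ and $\mathrm{OPT}\le g(H_n)$.

For $q\in(0,1]$, define
$$y(q)=g(\ln\tfrac1q),\qquad \varphi(q)=\mathbb E\,g(\ln\tfrac1q+Z),\qquad r(q)=\varphi(q)-y(q).$$
Thus $y(q)$ is the level that is reached with probability $q$, and $\varphi(q)$ is the mean of a value that reaches it. By concavity, $r$ is non-decreasing. Since $q\varphi(q)=\int_0^qy$, we have
$$\varphi'(q)=-\frac{r(q)}q,\qquad \varphi(1)=\mu,\qquad qr(q)=\int_{y(q)}^\infty S(x)\,dx.\tag{1}$$
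The payoff of a schedule strategy is $\mathbb E\varphi(Q)$, where $Q=S(\theta_\tau)$.

The level of an aspiration strategy is $y(q)$, where $q$ has density $i(1-q)^{i-1}$. With an unlimited supply of candidates, its payoff would be
$$A_i=\mathbb E\,g(M_i+Z)=\mu+\int_0^1r(q)\bigl(1-(1-q)^i\bigr)\frac{dq}q.\tag{2}$$
With $n$ candidates, it reaches the last one with probability $(1-q)^{n-i-1}$, and then receives $\mu$ in place of $\varphi(q)$. Hence
$$\pi_i=A_i-\frac{i}{n-1}\,\Delta,\qquad\text{where }\Delta=A_{n-1}-\mu>0.\tag{3}$$

Our strategies all have the following form. After the sample, choose a distribution $\nu$ on $[0,\infty)$, draw $m=n-k-1$ independent levels from it, and use them in non-increasing order. We call this *descending along $\nu$*. The event $\theta_\tau<x$ requires every candidate who faces a level of at least $x$ to miss it. So, given the sample,
$$\Pr(\theta_\tau<x)\le\Bigl(1-\int_{[x,\infty)}S\,d\nu\Bigr)^m\le\exp\Bigl(-m\int_{[x,\infty)}S\,d\nu\Bigr).\tag{4}$$

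## 3 Main Results

The first theorem determines the exponent of the sample size needed to outperform all aspiration strategies at once.

**Theorem 1.** *Fix $0<\alpha<1$, and let $n$ be sufficiently large in terms of $\alpha$.*

*(a) If $\alpha>e^{-e}$, there is a schedule strategy with sample size $\lfloor n^\alpha\rfloor$ such that $V(F)>\max_i\pi_i(F)$ for every MHR distribution $F$.*

*(b) If $\alpha<e^{-e}$, then for every schedule strategy with sample size at most $n^\alpha$ there is an MHR distribution $F$ with $V(F)<\max_i\pi_i(F)$.*

By (3), each observation costs an aspiration strategy about $\Delta/n$. We show that a level falling by less than $e\Delta/n$ per period does better. To guarantee this speed without knowing $\Delta$, the strategy must spend about $n/e$ periods on each unit of the logarithmic scale. The sample locates $\Delta$ within a factor of $1/\alpha$, which leads to the condition $\ln(1/\alpha)<e$.

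**Proof of Theorem 1(a).** We begin with an inequality whose proof adapts the sign-change argument of [10].

**Claim 1.** *Let $j,q_1>0$, and let $a:(0,q_1]\to[0,\infty)$ be non-decreasing. Then*
$$\int_0^{q_1}a(q)\bigl(e^{-jq}-e^{-qa(q)}\bigr)\frac{dq}q\ge-\frac je.$$

*Proof.* The integrand is non-negative where $a\ge j$, and zero where $a=j$. We may therefore replace $a$ by $\min(a,j)$, set $a=j$ on $(q_1,\infty)$, and integrate over $(0,\infty)$. The integrand equals $\int_0^{a(q)}\beta_u(q)\,du$, where
$$\beta_u(q)=\frac{e^{-jq}-(1-uq)e^{-uq}}q.$$
For $0<u<j$, Frullani's integral gives
$$\int_0^\infty\beta_u\,dq=1+\ln\frac uj,\qquad\int_0^\infty|\beta_u|\,dq\le1+\ln\frac ju.$$
The second bound allows us to change the order of integration.

The sign of $\beta_u(q)$ is that of $e^{-(j-u)q}-1+uq$, a convex function that vanishes at $q=0$. So $\beta_u$ changes sign at most once, from negative to positive. Its integral over the half-line $\{q:a(q)>u\}$ is therefore at least $\min\{0,1+\ln(u/j)\}$. Integrating this over $0<u<j$ gives $-j/e$. ∎

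The next claim is a payoff bound that we use for both theorems.

**Claim 2.** *Fix the sample and descend along $\nu$. Let $0<q_0<q_1\le1$ and $v>0$. Suppose that on $[y(q_1),y(q_0)]$ the measure $\nu$ is at least $1/(mv)$ times Lebesgue measure. For every real $j\in(0,1/q_0]$, the conditional payoff is at least*
$$B_j-\frac{vj}e-r(q_0)\,jq_0\Bigl(2+\ln\frac1{jq_0}\Bigr)-\mathbb E\bigl(\varphi(q_1)-\varphi(Q)\bigr)^+,\tag{5}$$
*where*
$$B_j=\varphi(q_1)+\int_0^{q_1}r(q)(1-e^{-jq})\frac{dq}q.$$

*Proof.* By (1),
$$\mathbb E\varphi(Q)=\varphi(q_1)+\int_0^{q_1}r(q)\Pr(Q\le q)\frac{dq}q-\mathbb E\bigl(\varphi(q_1)-\varphi(Q)\bigr)^+.$$
Put $a(q)=\bigl(r(q)-q_0r(q_0)/q\bigr)^+/v$. This function is non-decreasing and vanishes for $q\le q_0$. For $q_0\le q\le q_1$, (4) and (1) give
$$\Pr(Q>q)\le\exp\Bigl(-\frac1v\int_{y(q)}^{y(q_0)}S(x)\,dx\Bigr)=e^{-qa(q)}.$$
It remains to bound $\int_0^{q_1}r(q)(e^{-jq}-e^{-qa(q)})\,dq/q$ from below. Split $r$ as $va+(r-va)$. By Claim 1, the first part contributes at least $-vj/e$. For the second part,
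$$0\le r(q)-va(q)\le r(q_0)\min(1,q_0/q),\qquad e^{-jq}-e^{-qa(q)}\ge-\min(1,jq).$$
The claim follows because $\int_0^\infty\min(1,q_0/q)\min(1,jq)\,dq/q=jq_0\bigl(2+\ln\frac1{jq_0}\bigr)$. ∎

We now define the strategy. Choose constants $\beta,\kappa$ and $\varepsilon\in(0,1)$ with
$$e^{-e}<\beta<\alpha,\qquad\ln(1/\beta)<\kappa<(1-\varepsilon)e.$$
Let $k=\lfloor n^\alpha\rfloor$. Let $b_0$ be the $\lceil k/8\rceil$-th largest value in the sample, and $b_1$ the $\lceil kn^{-\beta}\rceil$-th largest. The distribution $\nu$ puts mass $\varepsilon$ on $b_1$. Its remaining mass follows the law of
$$b_0+(b_1-b_0)e^U,\qquad U\text{ uniform on }[0,\kappa].$$
The strategy descends along $\nu$. All error terms below are uniform in $F$ and $i$.

Put $q_0=1/(nL)$, $T=\ln(1/q_0)$ and $\Gamma=\varphi(q_0)-\mu=\int_{q_0}^1r(q)\,dq/q$. Monotonicity of $r$ gives $r(q_0)T\le\Gamma$. Both $r(q)$ and $1-(1-q)^{n-1}$ are non-decreasing, so Chebyshev's integral inequality for the measure $dq/q$ gives
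$$\Delta\ge\frac\Gamma T\int_{q_0}^1\bigl(1-(1-q)^{n-1}\bigr)\frac{dq}q\ge\frac\Gamma T(H_{n-1}-nq_0)=(1-o(1))\Gamma.\tag{6}$$

Call the sample *good* if $e^{-3}\le S(b_0)\le e^{-1}$ and $n^{-\beta}/2\le S(b_1)\le2n^{-\beta}$. The variables $S(X_t)$ are independent and uniform. By Chernoff's bound, the sample is good except with probability $\exp(-\Omega(n^{\alpha-\beta}))=o(1/n)$.

Fix a good sample and let $q_1=S(b_1)$. Then $b_0\ge g(1)\ge\mu$, and concavity of $g$ gives
$$\frac{y(q_0)-b_0}{b_1-b_0}\le\frac{T+\ln S(b_0)}{\ln S(b_0)-\ln S(b_1)}=\frac1\beta+o(1)<e^\kappa.$$
So the continuous part of $\nu$ covers $[y(q_1),y(q_0)]$. Its density at a point $x$ of this interval is
$$\frac{1-\varepsilon}{\kappa(x-b_0)}\ge\frac{1-\varepsilon}{\kappa\Gamma}.$$
Thus Claim 2 applies with $v=\kappa\Gamma/((1-\varepsilon)m)$.

Given $1\le i\le n-1$, take $j=i/(1-q_1)$, which lies in $[1,1/q_0]$. For $q\le q_1$ we have $(1-q)^i\ge e^{-jq}$, so (2) gives $B_j\ge A_i$. The three terms subtracted in (5) are as follows.

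- The first is $\bigl(\frac{\kappa}{(1-\varepsilon)e}+o(1)\bigr)i\Gamma/n$.
- The second is at most $r(q_0)jq_0(2+T)\le2jq_0\Gamma=o(i\Gamma/n)$.
- The third is at most $\Gamma\Pr(\theta_\tau<b_1)\le\Gamma e^{-\varepsilon mq_1}=o(\Gamma/n)$, by (4).

On any sample, the conditional payoff is at least $\mu\ge A_i-\Delta$. Averaging over the sample and using (6), we obtain
$$V\ge A_i-\Bigl(\frac{\kappa}{(1-\varepsilon)e}+o(1)\Bigr)\frac{i\Delta}n.$$
Since $\kappa<(1-\varepsilon)e$, for large $n$ this exceeds the expression (3) for $\pi_i$. ∎

**Proof of Theorem 1(b).** We use distributions that the sample cannot tell apart. For $\ell>0$ and $w\ge1$, let $F_w$ have hazard rate $1$ on $[0,\ell)$ and hazard rate $w$ on $[\ell,\infty)$. It is MHR, and its function $g$ is
$$g_w(s)=h_w(s)-(1-1/w)(\ell-s)^+,\qquad\text{where }h_w(s)=\ell+\frac{s-\ell}w.$$
Take $\ell=\ln k+\ln D$. Since $\Pr(M_i\le s)\le\exp(-ie^{-s})\le e^s/i$, we have $\mathbb E(\ell-M_i)^+\le kD/i$. Hence under $F_w$,
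$$\mathrm{OPT}\ge h_w(H_n)-\frac{kD}n,\qquad h_w(H_i+1)-\frac{kD}i\le A_i\le h_w(H_i+1).\tag{7}$$

The following claim says that a schedule cannot do well for many values of $w$ at once. It plays the role of Kraft's inequality in coding.

**Claim 3.** *For a schedule strategy with sample size at most $k$, define $d(w)$ by $V(F_w)=h_w(H_n-d(w))$. As $D\to\infty$, uniformly over strategies,*
$$\int_1^{D^2}\exp\Bigl(-\frac{d(w)}{1-1/D}\Bigr)\frac{dw}w\le\frac{e+o(1)}D.$$

*Proof.* First consider a fixed list of at most $n$ levels, ending with $0$. Put $q_t=1-F_w(\theta_t)$ and
$$\zeta(w)=\mathbb EZ_\tau=1+\mathbb E\ln(1/q_\tau).$$
We show that
$$\int_1^{D^2}e^{\zeta(w)-H_n}\frac{dw}w\le\frac{e+o(1)}D.\tag{8}$$

Exchanging adjacent levels $\theta_t<\theta_{t+1}$ increases $\zeta(w)$ by $\Pr(\tau\ge t)\,q_tq_{t+1}\ln(q_t/q_{t+1})$, which is non-negative for every $w$. So we may assume that the levels are non-increasing.

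Let $W$ be standard exponential. We can realize $\tau$ as the first $t$ with $-\sum_{i\le t}\ln(1-q_i)\ge W$. Since $\mathbb E\ln W=-\gamma$, Jensen's inequality gives
$$e^{\zeta-1-\gamma}\le\mathbb E[W/q_\tau].$$
Put $\delta=D^2/n$ and $\Lambda_t=\sum_{i\le t}q_i$. If $q_t\le\delta$, then $q_i\le\delta$ for all $i\le t$. In that case $\Pr(\tau=t)\le q_te^{\delta-\Lambda_t}$, and $W\le\Lambda_t/(1-\delta)$ on the event $\tau=t$. Therefore
$$e^{\zeta-1-\gamma}\le\frac1\delta+\frac{e^\delta}{1-\delta}\sum_t\mathbf 1\{q_t\le\delta\}\,\Lambda_te^{-\Lambda_t}.\tag{9}$$

For large $D$ we have $\delta<e^{-\ell}$. So $q_i\le\delta$ implies $q_i=e^{-\ell-w(\theta_i-\ell)}$, and
$$-w\,q_i'(w)=\bigl(\ln(1/q_i)-\ell\bigr)q_i\ge(D-3\ln D)\,q_i.$$
Consequently $-w\Lambda_t'\ge(D-3\ln D)\Lambda_t$ on the interval $\{w:q_t\le\delta\}$. The integral of the $t$-th summand in (9) against $dw/w$ is thus at most
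$$\frac1{D-3\ln D}\int_0^\infty e^{-\Lambda}\,d\Lambda=\frac1{D-3\ln D}.$$
There are at most $n$ summands, and $\delta\to0$ because $D\le L$. Hence
$$\int_1^{D^2}e^{\zeta-1-\gamma}\frac{dw}w\le\frac{2n\ln D}{D^2}+(1+o(1))\frac nD.$$
Since $H_n\ge L+\gamma$, this proves (8). By convexity of the exponential, (8) also holds for a random list whose law does not depend on $w$.

Now let $\mathcal E$ be the event that all sample values are at most $\ell$. It has probability at least $1-1/D$, and given $\mathcal E$ the law of the levels does not depend on $w$. So (8) holds for $\zeta(w)=\mathbb E[Z_\tau\mid\mathcal E]$. Given any sample, the mean of $Z_\tau$ is at most $H_n$. Since $g_w\le h_w$ and $h_w$ is affine,
$$d(w)\ge H_n-\mathbb EZ_\tau\ge(1-1/D)\bigl(H_n-\zeta(w)\bigr).$$
The claim follows. ∎

Let $k=\lfloor n^\alpha\rfloor$, so that $\ell\sim\alpha L$ and $D\sim(1-\alpha)L$. Suppose that for infinitely many $n$, some strategy with sample size at most $k$ satisfies $V(F_w)\ge\max_i\pi_i(F_w)$ for all $w$.

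Fix $w_0>1$. For $1\le w\le w_0$, put $\omega=1+\alpha(w-1)$ and $i=\lfloor n/(L\omega)\rfloor$. By (7), $w\Delta\le(1+o(1))L\omega$. Then (3) and (7) give $\pi_i\ge h_w(H_i-o(1))$, so
$$d(w)\le H_n-H_i+o(1)=\ln(L\omega)+o(1),$$
uniformly in $w\le w_0$. Applying Claim 3 and letting $n\to\infty$ yields
$$\int_1^{w_0}\frac{dw}{w\,(1+\alpha(w-1))}\le\frac e{1-\alpha}.$$
As $w_0\to\infty$, the left side tends to $\ln(1/\alpha)/(1-\alpha)$. Hence $\alpha\ge e^{-e}$. ∎

We next ask what a sample of a given size is worth in the worst case. Let $\rho(n,k)$ be the supremum of the guarantees of schedule strategies with sample size at most $k$. For $c>0$, define
$$\psi(c)=\int_1^\infty e^{-c(w-1)}\frac{dw}w=\int_0^\infty\frac{e^{-u}}{u+c}\,du.$$

**Theorem 2.** *Uniformly over $k\ge1$, as $n/k\to\infty$,*
$$\rho(n,k)=1-\frac{R+o(1)}{\ln n},\qquad\text{where }R=\ln D+\ln\psi\Bigl(\frac{\ln(2k)\,\ln D}{\ln n}\Bigr)-1$$
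*and $D=\ln(n/k)$.*

**Proof.** The function $\psi(c)$ decreases and $c\psi(c)$ increases. Also $\psi(c)\sim\ln(1/c)$ as $c\to0$, and $\psi(c)\sim1/c$ as $c\to\infty$. Since $1\le L/\ln(2k)\le2D$, it follows that $R=\ln D+O(\ln\ln D)$.

The formula for $R$ tolerates small changes. If $\lambda\ge1/\ln^2D$, $|\lambda-\ln k|\le\ln D$ and $R'\sim\ln D$, then
$$\ln\bigl(D\,\psi(\lambda R'/L)\bigr)-1=R+o(1).\tag{10}$$
Indeed, if $\ln k\ge\ln^2D$, the two arguments of $\psi$ have ratio tending to $1$. Otherwise $L\sim D$, both arguments are $D^{-1+o(1)}$, and both values of $\psi$ are asymptotic to $\ln D$.

*No schedule does better.* Fix $\eta>0$ and put $R'=R-\eta$. Suppose that for arbitrarily large $D$ some strategy has guarantee at least $1-R'/L$. By (7), for $1\le w\le D^2$,
$$d(w)\le\frac{R'}L\bigl(H_n+\ell(w-1)\bigr)+D^3e^{-D}.$$
Hence
$$\frac{d(w)}{1-1/D}\le R'+c(w-1)+o(1),\qquad\text{where }c=\frac{\ell R'}{L(1-1/D)}\ge\frac1D.$$
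The part of the integral defining $\psi(c)$ beyond $w=D^2$ is at most $e^{-c(D^2-1)}\psi(c)=o(\psi(c))$. So Claim 3 gives $e^{-R'}\psi(c)\le(e+o(1))/D$. By (10), this means $R'\ge R-o(1)$, a contradiction.

*A strategy that attains the bound.* Let $b$ be the maximum of the first $k$ values, and put
$$\lambda=\max\{\ln k-\ln D,\ 1/\ln^2D\},\qquad\alpha=\lambda/L,\qquad c=\alpha R,\qquad D'=L-\lambda.$$
Let $Y$ have density $e^{-c(w-1)}/(w\psi(c))$ on $[1,\infty)$, and let $\xi$ have density $\frac12(1+|x|)^{-2}$ on $\mathbb R$. Let $\nu_1$ be the law of $b+bD'/(\lambda Y)$, and $\nu_2$ the law of $be^{\xi/L}$. The strategy descends along
$$\nu=(1-1/D)\,\nu_1+(1/D)\,\nu_2.$$
The component $\nu_1$ determines the constant, and $\nu_2$ protects against misleading samples.

For the analysis, write $b=g(\sigma)$ with $\sigma=M_k$, and put
$$s_1=L-5\ln D\ge L/2,\qquad q_1=e^{-s_1}=D^5/n,\qquad y_1=g(s_1).$$

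*Step 1: the strategy rarely hires at a level below $y_1$.* We show that
$$\mathbb E(y_1-\theta_\tau)^+=o(y_1/L).\tag{11}$$
Put $\xi_1=L\ln(y_1/b)$. Since $g(s)$ increases and $g(s)/s$ does not, $|\xi_1|\le L|\ln(s_1/\sigma)|$. For the same reason, for $0\le t\le L$,
$$S(y_1e^{-t/L})\ge\exp(-s_1e^{-t/L})\ge q_1e^{t/4}.$$
The density of $\xi$ at $\xi_1-t$ is at least $\frac12(1+|\xi_1|)^{-2}(1+t)^{-2}$, and $e^{t/4}(1+t)^{-2}$ is bounded away from zero. Thus (4) gives, for $0\le u\le L$,
$$\Pr(\theta_\tau<y_1e^{-u/L}\mid\text{sample})\le e^{-Ku},\qquad K=\frac{c_0D^4}{(1+|\xi_1|)^2},$$
where $c_0>0$ is an absolute constant. Integrating over the level,
$$\mathbb E\bigl[(y_1-\theta_\tau)^+\mid\text{sample}\bigr]\le\frac{y_1}L\Bigl(\frac1K+Le^{-KL}\Bigr)\le\frac{2y_1}{KL}.$$
It therefore suffices to prove $\mathbb E\xi_1^2=O(D^3)$.

On the event $\sigma\ge L/4$ we have $|\xi_1|\le4|s_1-\sigma|$. This event contributes $O(D^2)$, since $\sigma$ has mean $H_k$ and variance at most $\pi^2/6$.

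For $x\le L/4$ we have $\Pr(\sigma\le x)\le p\min(1,x)$, where $p=(1-n^{-1/4})^{k-1}$. So the event $\sigma<L/4$ contributes at most
$$pL^2\int_0^\infty2u\min(1,Le^{-u})\,du=O(pL^2\ln^2L).$$
If $k\ge\sqrt n$, this is $o(1)$. Otherwise $L\le2D$, and it is $O(D^3)$. This proves (11).

*Step 2: the payoff on a typical sample.* Call the sample *typical* if $\lambda\le\sigma\le\ln k+\ln D$. This fails with probability at most $1/\ln^2D+e^{-D}+1/D$. Fix a typical sample and set
$$a=\frac{y_1-b}{s_1-\sigma},\qquad w=\frac b{\lambda a},\qquad\omega=1+\alpha(w-1).$$
Concavity gives $a\le b/\sigma$, so $w\ge1$. It also shows that $g$ has slope at most $a$ beyond $s_1$, so $r(q)\le a$ for $q\le q_1$.

For $x\in[y_1,g(L)]$ we have $a(D-6\ln D)\le x-b\le aD'$. The value of $Y$ that produces the level $x$ is $waD'/(x-b)$. It lies in $[w,(1+\eta)w]$, where now $\eta=O(\ln D/D)$. So the density of $\nu_1$ at $x$ is at least $e^{-c((1+\eta)w-1)}/(aD'\psi(c))$. Claim 2 applies with $q_0=1/n$ and
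$$v=\frac{aD'\psi(c)\,e^{c((1+\eta)w-1)}}{m(1-1/D)}.$$
Take $j=ea/v$. By (10),
$$\ln(n/j)=R+\alpha R\bigl((1+\eta)w-1\bigr)+o(1).\tag{12}$$
In particular $j/n\to0$ uniformly. The first term subtracted in (5) is $a$, and the second is $o(a)$. Since $r$ is non-decreasing, the third is at most $\mathbb E[(y_1-\theta_\tau)^+\mid\text{sample}]$.

We now compare $B_j$ with $\mathrm{OPT}$. Let $Q^*$ be the second smallest of $n$ independent uniform variables, and let $G$ be its distribution function. Conditioning on the second highest value shows that $\mathrm{OPT}=\mathbb E\varphi(Q^*)$. With $P(q)=1-e^{-jq}$, (1) gives
$$\mathrm{OPT}-B_j\le a\int_0^1(G-P)^+\frac{dq}q\le a\int_0^1\bigl(G-P+jq(1-G)\bigr)\frac{dq}q,$$
where we used $(P-G)^+\le P(1-G)$. The three parts of the last integral satisfy
$$\int_0^1G\,\frac{dq}q=H_n-1,\qquad\int_0^1P\,\frac{dq}q\ge\ln j+\gamma,\qquad\int_0^1j(1-G)\,dq=\frac{2j}{n+1}.$$
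Hence $\mathrm{OPT}-B_j\le a\bigl(\ln(n/j)-1+o(1)\bigr)$.

Combine this with (5) and (12), and note that $\max(1,\alpha w)\le\omega$ and $\eta R=o(1)$. The conditional payoff is at least
$$\mathrm{OPT}-a\omega\,(R+o(1))-\mathbb E\bigl[(y_1-\theta_\tau)^+\mid\text{sample}\bigr].$$
Finally, $y_1=a(\lambda w+s_1-\sigma)\ge a(L\omega-7\ln D)$. Since $D\le L$, we get $a\omega(R+o(1))\le(R+o(1))y_1/L$.

*Step 3: averaging.* On any sample, the conditional payoff is at least $y_1-\mathbb E[(y_1-\theta_\tau)^+\mid\text{sample}]$. Moreover,
$$\mathrm{OPT}-y_1\le g(H_n)-g(s_1)=O(y_1\ln D/L).$$
Atypical samples have probability $O(1/\ln^2D)$. Together with (11) and Step 2, this gives $\mathrm{OPT}-V\le(R+o(1))y_1/L$. The theorem follows because $\mathrm{OPT}\ge y_1\Pr(M_n\ge s_1)\ge y_1(1-e^{-D^5})$. ∎

Let $c^*\approx0.043$ be the solution of $\psi(c^*)=e$.

**Corollary 1.** *The best guarantee of an aspiration strategy is $1-(\ln\ln n+o(1))/\ln n$. For fixed $c>0$ and large $n$, the best guarantee of schedule strategies with sample size at most $n^{c/\ln\ln n}$ is higher than this if $c>c^*$, and lower if $c<c^*$.*

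**Proof.** For the exponential distribution, (3) gives $\pi_i=H_i+1-iH_{n-1}/(n-1)$. The maximum over $i$ is $H_n-\ln L+o(1)$, which bounds the guarantee from above.

Conversely, take $i=\lfloor n/L\rfloor$. Concavity gives $g(s)\ge g(H_n)\min(s,H_n)/H_n$. Also,
$$\mathbb E(M_i+Z-H_n)^+\le\mathbb Ee^{(M_i+Z-H_n)/2}=O(\sqrt{i/n})=o(1).$$
So $A_i\ge g(H_n)(H_i+1-o(1))/H_n$, while $\Delta\le g(H_n+1)\le(1+o(1))g(H_n)$. By (3), $\pi_i\ge g(H_n)\bigl(1-(\ln L+o(1))/L\bigr)$, and $g(H_n)\ge\mathrm{OPT}$.

For $k=\lfloor n^{c/\ln L}\rfloor$, Theorem 2 holds with $R=\ln L+\ln\psi(c)-1+o(1)$. The comparison follows because $\psi$ is strictly decreasing. ∎

These savings are not available with a constant level, even one computed more cleverly than the sample maximum.

**Proposition 1.** *Suppose a schedule strategy with sample size $k\ge1$ uses a common level $\theta$ in periods $k+1,\dots,n-1$ and has guarantee at least $1-(\ln\ln n+O(1))/\ln n$. Then $k=\Omega(n/\ln n)$.*

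**Proof.** Write the assumed bound as $1-\epsilon$. We may assume $D>3$. For $2\le x\le H_n$, consider $F_w$ with $\ell=x$. Let $p(x)$ be the probability that all sample values are at most $x$ and $\theta>x$. It does not depend on $w$.

As $w\to\infty$, the values tend to $\min(Z_t,x)$. On the event just described, the strategy in the limit hires the last candidate, whose mean is at most $1$. The best value has conditional mean at least $\mathbb E\min(M_{n-k},x)=(1-o(1))x$. The limiting loss is therefore at least $p(x)x/3$, while the limit of $\mathrm{OPT}$ is at most $x$. Hence $p(x)\le3\epsilon$.

Under the exponential distribution, it follows that $\Pr(\theta\le x)\ge1-3\epsilon-ke^{-x}$. Given $\theta$, the payoff is at most $\min(\theta+1,H_n)$. Therefore
$$\epsilon H_n\ge\mathbb E(H_n-1-\theta)^+\ge\int_{\ln k+2}^{L-1}\Pr(\theta\le x)\,dx\ge(1-3\epsilon)(D-3)-1.$$
This gives $D\le\ln L+O(1)$, as required. ∎

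Table 1 evaluates Theorem 2 at several sample sizes. A single observation already matches the leading term of the loss of the best aspiration strategy. With the sample size $n/\ln n$ of [10], a schedule reduces that term from $\ln\ln n$ to $\ln\ln\ln n$.

| Strategy | Sample size | $(1-\text{guarantee})\ln n$, up to $o(1)$ |
|---|---|---|
| Best aspiration strategy | $n/\ln n$ | $\ln\ln n$ |
| Best schedule | $1$ | $\ln\ln n+\ln\ln\ln n-1$ |
| Best schedule | $n^{c/\ln\ln n}$, fixed $c>0$ | $\ln\ln n+\ln\psi(c)-1$ |
| Best schedule | $n^\alpha$, fixed $0<\alpha<1$ | $\ln\ln n-\ln\ln\ln n+\ln\frac{1-\alpha}\alpha-1$ |
| Best schedule | $n/\ln n$ | $\ln\ln\ln n-\ln\ln\ln\ln n-1$ |

**Table 1.** Worst-case losses over MHR distributions as $n\to\infty$.

The error in Theorem 2 is uniform, so we may also take $D$ to be a large constant. A schedule that learns from a small constant fraction of the candidates then guarantees $1-O(1/\ln n)$. This is the best possible order even when the distribution is known [4].
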